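# ON A CONVERSE OF THE MINIMAX THEOREM FOR MONOTONE MIXING RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan's minimax theorem needs no linear structure on the strategy sets, but it averages payoffs linearly. We show that the finite theorem of the alternative behind it forces this linearity. Let two players share any family of nonconstant monotone rules for combining wins and losses, and suppose that in every finite 0–1 matrix exactly one player has a winning rule. Then there is a number $\theta$ such that the winner is found by comparing von Neumann's value with $\theta$, whenever the two differ. No probabilities or continuity are assumed. Under an Archimedean condition, we deduce that a family of monotone means on a compact interval which satisfies the minimax equality is governed, apart from ties, by an expected utility at each level. If the family is also closed under composition, one continuous utility linearizes all its members.

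## 1. INTRODUCTION

For a real matrix $A=(a_{ij})$, let $\operatorname{val}A$ be its value in mixed strategies, the row player being the maximizer. Von Neumann's theorem of 1928 can be written as an alternative of Gordan type.

**Theorem A.** [16]. *For every real matrix $A$ and every $c\in\mathbb R$, exactly one of the following holds:*

(1) *some probability vector $p$ satisfies $\sum_i p_ia_{ij}\ge c$ for all $j$;*

(2) *some probability vector $q$ satisfies $\sum_j q_ja_{ij}<c$ for all $i$.*

Fan [5] removed the linear structure from the strategy sets. He asked only that each average of two strategies' payoffs be dominated by the payoff of a third strategy. Kim and Kum then observed that, for one player, this domination need only be tested against finitely many opposing strategies at a time. They called this condition *weak concavelike*.

**Theorem B.** [10]. *Let $X$ be a topological space and $Y$ a set. Let $f:X\times Y\to\mathbb R$ be upper semicontinuous and weak concavelike in $x$, and convexlike in $y$. Suppose that $f(\cdot,y_0)<c$ outside a compact set for some $y_0$. Then $f(\bar x,\cdot)\ge c$ for some $\bar x$, or $f(\cdot,\bar y)\le c$ for some $\bar y$.*

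Their proof applies separation once, to finitely many test strategies, and they ask how much further the convexity can be relaxed. The only linear operation left is the averaging of finitely many payoffs. This leads to a question about finite matrices: *which other ways of combining payoffs make Theorem A true?*

The answers known to us assume probabilities from the start. This is so for the axiomatizations of the value by Vilkas [17] and by Hart, Modica and Schmeidler [8]. It is also so for the closest result, [18, Theorem 7.1]: a continuous evaluation of lotteries satisfies the minimax equality exactly when it has a weak form of the betweenness property of Chew [3] and Dekel [4]. In other settings, linearity has been derived from bisymmetry [1], trade robustness [14] or a Fubini property [6]. The nonlinear minimax theorems of Terkelsen [15] and Simons [13] are of a different kind, since they do not assign a value to an arbitrary matrix.

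Here we replace probability vectors by arbitrary monotone rules, with the same family available to both players. Theorem 1 says that, for wins and losses, the alternative alone forces von Neumann's criterion, apart from ties. Theorems 2 and 3 derive a utility function for ordered and for real outcomes, under an Archimedean condition. Theorem 4 treats means which can be iterated, as Fan's averages can.

## 2. PRELIMINARIES

**Definition 1.** Let $\Omega$ be a totally ordered set. A *rule* on a non-empty finite set $V$ is a nondecreasing map $t:\Omega^V\to\{0,1\}$. A vector *wins* if $t$ takes the value $1$ on it, and *loses* otherwise.

Let $\mathcal F$ be a family of rules, taken up to renaming of variables, and let $A$ be a finite matrix over $\Omega$. *The row player wins $A$* if all columns of $A$ win for some rule in $\mathcal F$. *The column player wins $A$* if all rows of $A$ lose for some rule in $\mathcal F$. The family *has the alternative* if every finite matrix is won by exactly one player.

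In particular, the alternative excludes a *conflict*: a matrix whose columns all win for one member of $\mathcal F$ and whose rows all lose for another, or the same, member.

When $\Omega=\{0,1\}$, we identify vectors with subsets. For $0<\theta\le1$, the rules "$\sum_{v\in Z}p_v\ge\theta$", with $p$ any probability vector, have the alternative by Theorem A. It is essential that the players share one family.

**Example 1.** Give the row player the rules $z_i\vee z_j$. Give the column player all nonconstant rules for which no two losing sets cover the variables. Every 0–1 matrix is then won by exactly one player, and the row player wins just when two rows cover all columns. Thus he wins the identity matrix $I_2$, of value $1/2$. He loses the matrix whose columns are the complements of the pairs in $\{1,\dots,n\}$, of value $1-2/n$.

The *marginals* of a random set $Z$ are the numbers $\mathbb P(v\in Z)$. Conditioning on an event of probability $1-o(1)$ changes them uniformly by $o(1)$; we use this without comment. We write $V_q$ for the random set containing each point of $V$ independently with probability $q$. "Almost all $n$" refers to a fixed free ultrafilter on $\mathbb N$.

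We use two published facts about an increasing function $g:2^V\to\{0,1\}$. By the Margulis–Russo formula, the derivative of $\mathbb P(g(V_q)=1)$ is the sum of the probabilities that the individual points are pivotal. Friedgut's theorem [7] states that if this sum is at most $C$, then $g$ agrees with probability at least $1-\delta$ with a function of at most $B$ coordinates. Here $B$ depends only on $C$, $\delta$ and a positive lower bound for $\min(q,1-q)$. See [12, Chapters 8 and 10] for both facts. The next lemma is a standard consequence.

**Lemma 1.** *For $0<p<p'<1$ and $0<\varepsilon<1$ there is $B$ with the following property. If $g$ is increasing and $\mathbb P(g(V_p)=1)\ge\varepsilon$, then $\mathbb P(g(J\cup V_{p'})=1)\ge1-\varepsilon$ for some $J$ with $|J|\le B$.*

*Proof.* At some $q\in[p,p']$ the derivative is at most $1/(p'-p)$. At this $q$, approximate $g$ with error $\varepsilon^2/2$ by a function $\varphi$ of a bounded set $J$ of coordinates. Then $\mathbb P(\varphi=1)\ge\varepsilon/2$, so $\mathbb P(g=0\mid\varphi=1)\le\varepsilon$. Hence $g=1$ has conditional probability at least $1-\varepsilon$ for some assignment on $J$. Monotonicity gives the conclusion. ■

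**Definition 2.** A sequence of nonconstant rules over $\{0,1\}$ is *regular with parameters $a,b\in[0,1]$* if there are sets $J_n$ of variables and numbers $\eta_n\to0$ as follows. For the $n$-th rule and every $q\in[0,1]$, each of these statements holds with probability at least $1-\eta_n$:

- $J_n\cup V_q$ wins if $q\ge a+\eta_n$, and loses if $q\le a-\eta_n$;
- $V_q\setminus J_n$ wins if $q\ge b+\eta_n$, and loses if $q\le b-\eta_n$.

Monotonicity gives $a\le b$.

**Lemma 2.** *Let $k_n\to\infty$. Every sequence of nonconstant rules over $\{0,1\}$ has a regular subsequence with $|J_n|\le k_n$.*

*Proof.* Call $q$ *high* if for every $\varepsilon>0$ there is $B$ such that, for almost all $n$, some $J$ with $|J|\le B$ has $\mathbb P(J\cup V_q\text{ wins})\ge1-\varepsilon$. The value $1$ is high. Let $a$ be the infimum of the high values.

Fix $q<a$, $B$ and $\varepsilon$. For almost all $n$, every $J$ with $|J|\le B$ has $\mathbb P(J\cup V_q\text{ wins})<\varepsilon$. Otherwise Lemma 1 would give a high value below $a$. Define $b$ symmetrically, by deleting bounded sets and considering losing.

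For $j=1,2,\dots$, take the union of the bounded sets which serve for $a+1/j$ and $b-1/j$ with error $1/j$. For almost all $n$, this union has at most $k_n$ points and satisfies all four statements with $\eta_n=1/j$. Choose increasing indices with these properties. ■

The next lemma says that a function which cannot imitate a majority vote takes the value $1$ on a very small set. A related use of threshold functions obtained by identifying variables appears in [2].

Let $g:2^V\to\{0,1\}$ be increasing with $g(V)=1$. A *completion* of $Z$ is a set $F$ with $g(Z\cup F)=1$. Let $h(Z)$ be the least size of a completion. For odd $m\ge3$, an *$m$-frame* consists of disjoint sets $U,X_1,\dots,X_m$ such that, with $X_P=\bigcup_{i\in P}X_i$,

$$h(U\cup X_P)=0\ \text{ if }|P|>m/2,\qquad h(U\cup X_P)\ge2\ \text{ if }|P|<m/2.$$

**Lemma 3.** *If $g$ has no $m$-frame and $\mathbb P(h(V_{1/2})\le1)\ge1/2$, then $h(\emptyset)\le C\log(2|V|)$, where $C$ depends only on $m$.*

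*Proof.* Put $L=2^{m-1}$. This is the number of majorities $P$, and also the number of minorities.

*Step 1.* For each $\eta\in(0,1)$ there is $B=B(m,\eta)$ such that, for every $g$ without an $m$-frame and all disjoint $U,Z$,

$$\mathbb P\big(h(U\cup Z_{1-1/L})\le1\big)\ge\frac1L\quad\Longrightarrow\quad\mathbb P\big(h(U\cup Z_\eta)\le B\big)\ge\frac12.\tag{1}$$

Otherwise take a counterexample for each $B=n$. Call $q$ *tight* if for every $\varepsilon>0$ there is $B$ with $\mathbb P(h(U\cup Z_q)\le B)\ge1-\varepsilon$ for almost all $n$. Let $q_0$ be the infimum of the tight values, so that $q_0\ge\eta$. Apply Lemma 1 to the increasing events $\{h(U\cup\cdot)\le B\}$. It shows that $q_0\le1-1/L$, and that for $q<q_0$ the variable $h(U\cup Z_q)$ tends to infinity in probability along the ultrafilter.

Put $\kappa=\min(q_0,1-q_0)$. Independently for each point of $Z$, add it to $U$ with probability $q_0-\kappa$, or to $X_i$ with probability $2\kappa/m$ for each $i$. Call the enlarged base $U'$. Then $U'\cup X_P$ has the law of $U\cup Z_q$, where $q>q_0$ for majorities and $q<q_0$ for minorities.

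So, for some $B$ and $n$, there is an outcome with $h\le B$ on all majorities and $h\ge LB+2$ on all minorities. Moving a smallest completion for each majority into $U'$ produces a frame. This proves (1).

*Step 2.* Suppose that $U$ has $L$ disjoint completions, also disjoint from $U$, and let $Z$ be their union. Then the hypothesis of (1) holds.

To see this, label the completions by the majorities $P$. Color the points of $Z$ independently and uniformly by the minorities $Q$. As in the Karchmer–Wigderson correspondence [9], put a point with label $P$ and color $Q$ into some $X_i$ with $i\in P\setminus Q$. Then $X_P$ contains a completion, while $X_Q$ contains no point of color $Q$. Since there is no frame, deleting some color class from $U\cup Z$ leaves $h\le1$. Each color has the same probability of doing so, and this probability is therefore at least $1/L$.

*Step 3.* Put $\tau=1/(4L^2)$ and $\eta=\tau/4$, and take $B$ from (1). We maintain a fixed set $J$ and a random completion $W$ of $J$, disjoint from $J$, with marginals $x_v\le\tau$.

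To begin, apply (1) with $U=\emptyset$ and $Z=V$. Condition $V_\eta$ on $h\le B$ and add a smallest completion $F$. The resulting marginals are at most $\tau/2+\mathbb P(v\in F)$. Move into $J$ the points with $\mathbb P(v\in F)>\tau/2$. There are at most $2B/\tau$ of them.

For the next round, take $L$ independent copies of $W$. Let $O$ be the set of points lying in at least two copies, and $Z$ the set of points lying in exactly one. Step 2 applies to $U=J\cup O$. Let $Z'$ be $Z_\eta$ conditioned on $h(U\cup Z_\eta)\le B$, let $F$ be a smallest completion of $U\cup Z'$, and put $W'=O\cup Z'\cup F$. Then

$$\mathbb P(v\in W')\le L^2x_v^2+2\eta Lx_v+\mathbb P(v\in F)\le \frac{x_v}2+\mathbb P(v\in F).$$

Thus $\mathbb E|W'|\le\mathbb E|W|/2+B$. Moving at most $2B/\tau$ further points into $J$ restores the bound $\tau$. After $\lceil\log_2|V|\rceil$ rounds we have $\mathbb E|W|\le2B+1$ and $|J|=O(\log(2|V|))$, as required. ■

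## 3. A CONVERSE OF THE THEOREM OF THE ALTERNATIVE

In this section, $\mathcal F$ is a family of nonconstant rules over $\{0,1\}$ which has the alternative. Thus, for every rule, the empty set loses and the full set wins. We first show that a regular sequence constrains every member of $\mathcal F$.

**Lemma 4.** *Let $(s_n)$ be a regular sequence in $\mathcal F$ with parameters $a,b$, and let $t\in\mathcal F$. None of the following exists for $t$:*

(i) *a winning set $S$ and a random winning set with marginals $<a$ on $S$ and $<b$ off $S$;*

(ii) *a losing set $R$ and a random losing set with marginals $>a$ on $R$ and $>b$ off $R$;*

(iii) *provided that the sets $J_n$ lose, a winning set $S$ and a random winning set with marginals $0$ on $S$ and $<b$ off $S$.*

*Consequently, the row player wins if $\operatorname{val}A>b$, and the column player wins if $\operatorname{val}A<a$.*

*Proof.* In (i) and (iii), form a matrix with one column for each variable of $s_n$. Use $S$ for the variables in $J_n$, and independent copies of the random set for the others. If $x_v$ is the marginal at $v$, then row $v$ has the law of $J_n\cup V_{x_v}$ for $v\in S$, and of $V_{x_v}\setminus J_n$ otherwise. The number of rows is fixed. So, for large $n$, all rows lose for $s_n$ with positive probability, which is a conflict. The transposed construction proves (ii).

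For the last assertion, suppose that the other player wins by a rule $t$. Take an optimal mixed strategy as the random set, and apply (ii) with $R=\emptyset$, or (i) with any winning $S$. ■

**Lemma 5.** *Suppose that the column player wins some identity matrix $I_K$. Then for every $k$ there is a rule in $\mathcal F$ for which all sets of size at most $k$ lose.*

*Proof.* No rule has $K$ disjoint winning sets, since these would conflict with the rule that wins $I_K$. Suppose that every rule has a winning set of size at most $k$.

Say that $(d,c)$ is *attained* if some $s\in\mathcal F$ has losing sets $R_0,\dots,R_c$ with the following property: every winning set disjoint from $R_0$ has at least $d$ points, and if it has exactly $d$, it meets $R_1\cup\dots\cup R_c$. The rule for $I_K$ attains $(1,0)$, with $R_0=\emptyset$. If $(d,0)$ is attained, then so is $(d+1,c)$ for some $c$, by using the singletons outside $R_0$.

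Let a rule $s$ on $W$ attain $(d,c)$, where $d\le k+1$, and put $L=K+k$. Form a matrix whose columns are indexed by $kL+1$ disjoint copies of $W\setminus R_0$. Its rows are all the sets which meet at most $L$ copies and meet each copy in an $s$-losing set.

Suppose that the row player wins this matrix by $t$. Then $t$ has a winning set $S$ of at most $k$ rows, and these rows all miss some copy. Attach $S$ to each $w\in R_0$. Attach to each other $w\in W$ its column in that copy. Every row of the resulting matrix is $R_0$ or another $s$-losing set, and we have a conflict.

Hence the column player wins, by a rule $s'$. A set of at most $d$ columns is a row, unless it is an $s$-winning $d$-set within one copy. So $s'$ has no winning set of size less than $d$. Moreover, fewer than $K$ copies contain an $s'$-winning $d$-set. For $1\le j\le c$, let $R_j'$ be the union of the sets $R_j\setminus R_0$ in these copies. Each $R'_j$ is a row and therefore loses. Together they meet all $s'$-winning $d$-sets. If $c\ge1$, it follows that $(d,c-1)$ is attained, with $R_c'$ in the role of $R_0$.

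Repeating these steps, we attain $(k+1,c)$ for some $c$. The corresponding $s'$ has no winning set of size at most $k$, a contradiction. ■

We can now prove the main result.

**Theorem 1.** *Let $\mathcal F$ be a family of nonconstant rules over $\{0,1\}$ which has the alternative. Then there is $\theta\in[0,1]$ such that, for every finite 0–1 matrix $A$,*

(A) *the row player wins if $\operatorname{val}A>\theta$;*

(B) *the column player wins if $\operatorname{val}A<\theta$.*

*Proof.* Replacing each rule $t(z)$ by $1-t(1-z)$, and each matrix $A$ by $1-A^T$, exchanges the players. So we may assume that the row player wins $I_2$. Two complementary losing sets would conflict with his rule. Hence, for every rule in $\mathcal F$,

$$\text{the complement of a losing set wins.}\tag{2}$$

If the column player wins a matrix with no zero column, all singletons lose for his rule, so he wins some $I_K$. If he wins no such matrix, we can take $\theta=0$. We may therefore assume that Lemma 5 applies.

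Let $\theta^-$ be the infimum of the values of the matrices won by the row player. Let $\theta^+$ be the supremum of the values of those won by the column player. We must prove that $\theta^+\le\theta^-$. Suppose instead that $\theta^-<p<\theta^+$. By Lemma 4, every regular sequence in $\mathcal F$ satisfies

$$a\le\theta^-<p<\theta^+\le b.\tag{3}$$

Taking complements and using (2), we also get $a+b\le1$.

For each $n$ there is a 0–1 matrix with the following two properties.

- Given at most $n$ rows, some columns vanish on all of them. Among these columns, each row has at most a fraction $p+1/n$ of ones.
- Given at most $n$ columns, some rows equal $1$ on all of them. Among these rows, each column has at least a fraction $p-1/n$ of ones.

Indeed, a sufficiently large square matrix with independent entries of mean $p$ has both properties with positive probability, by Chernoff's inequality and a union bound.

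Let $t_n$ be the rule of the winner of this matrix. Along a subsequence, one of the following holds for every set $J$ of at most $n$ variables:

(W) $t_n$ has a random winning set disjoint from $J$, with marginals at most $p+1/n$;

(L) $t_n$ has a random losing set containing $J$, with marginals at least $p-1/n$.

In either case, all sets of size at most $n$ lose for $t_n$ when $n$ is large. This is clear under (L). Under (W), Lemmas 5 and 2 supply a regular sequence whose sets $J_n$ lose. By (3), a winning set of size at most $n$ would contradict Lemma 4(iii) for that sequence.

Now pass to a regular subsequence of $(t_n)$ with $|J_n|\le n$, and let $a,b$ be its parameters. Its sets $J=J_n$ lose. So all of Lemma 4 applies to this sequence, and we may take for $t$ any one of its members. There are three cases.

*Case 1: $a>0$.* Put $\sigma=b/(1+b-a)$, so that $(1-\sigma)b/(1-a)=\sigma$.

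Assume (W). Couple $U=V_{a+\eta_n}$ and $U'=V_{b+\eta_n}$, independently at each point, with the least possible overlap. As $a+b\le1$, a point lies in both sets with probability $o(1)$. Fix $U$ so that $S=J\cup U$ wins and $U'\setminus J$ wins with conditional probability $1-o(1)$.

Put $\sigma'=p/(1+p-a)$. Then $\sigma'<\sigma$, since $p<b$. Let $Z$ be a fresh copy of $J\cup V_{a+\eta_n}$ with probability $\sigma'$, and the set from (W) otherwise. Note that $\sigma'a+(1-\sigma')p=\sigma'$. After conditioning on winning, we have three random winning sets with the following marginals, up to $o(1)$:

| set | on $S$ | off $S$ | weight |
|---|---|---|---|
| $S$ | $1$ | $0$ | $a(1-\sigma)$ |
| $U'\setminus J$ | $0$ | $b/(1-a)$ | $1-a-a(1-\sigma)$ |
| $Z$ | $\le\sigma'$ | $\le\sigma'$ | $a$ |

The weights sum to $1$, and they are nonnegative because $a\le1/2$. The mixture has marginals at most $a-a(\sigma-\sigma')+o(1)$ on $S$, and at most $b-a(\sigma-\sigma')+o(1)$ off $S$. This contradicts Lemma 4(i).

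Under (L), use the densities $a-\eta_n$ and $b-\eta_n$, so that the first two sets lose. Put $\sigma'=b/(1+b-p)$. Then $\sigma'>\sigma$, since $p>a$. Let $Z$ be the set from (L) with probability $\sigma'$, and $V_{b-\eta_n}\setminus J$ otherwise. Its marginals are at least $\sigma'-o(1)$. The same weights now contradict Lemma 4(ii).

*Case 2: $a=0$ and $b<1$.* Let $R$ be a losing set of $t_n$. No random losing set has all its marginals off $R$ greater than $b$, since mixing in $R$ with a small weight would contradict Lemma 4(ii). By von Neumann's theorem, there is a probability measure $\mu_R$ on the complement of $R$ such that

$$\text{every set }Z\text{ with }\mu_R(Z)>b\text{ wins.}$$

Suppose that $R\supseteq J$, and put $q=b-\eta_n$. The variable $\mu_R(V_q)$ has mean $b-o(1)$, and is at most $b$ with probability $1-o(1)$. So its variance $q(1-q)\sum_v\mu_R(v)^2$ tends to $0$. It follows that the atoms of $\mu_R$ are $o(1)$. By Chebyshev's inequality, the $\mu_R$-measure of any random set with independent coordinates is concentrated at its mean.

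Write $\mu=\mu_J$ and $\lambda=\min(b,1-b)/2$. We claim that, for fixed $\gamma\in(0,b]$ and large $n$,

$$\text{there are no disjoint winning }E,S\text{ with }\mu(E)\le b-\gamma,\ \ \mu(S)\le\lambda\gamma/4.\tag{4}$$

Otherwise, let $Z$ avoid $S$ and contain each other point $v$ independently with probability

$$\frac{b-\lambda\gamma/2-\lambda1_E(v)}{1-\lambda}\in[0,1].\tag{5}$$

Then $\mathbb E\mu(Z)\ge b+\lambda\gamma/4$, so $Z$ wins with probability $1-o(1)$. Take $E$ with probability $\lambda$, and $Z$ conditioned on winning otherwise. The marginals are $0$ on $S$ and $b-\lambda\gamma/2+o(1)$ elsewhere. This contradicts Lemma 4(iii) and proves (4).

Next we claim that

$$\mu(R)=o(1)\quad\text{uniformly over the losing sets }R\supseteq J.\tag{6}$$

Suppose that $\mu(R)\ge\delta>0$ along a subsequence. Choose a winning realization $S$ of $J\cup V_{\eta_n}$ with $\mu(S)$ and $\mu_R(S)$ both $o(1)$. Fix $q\in(b,1)$ with $q(1-\delta)<b$. Let $E$ contain each point outside $R\cup S$ independently with probability $q$. With high probability, $\mu_R(E)>b$, so that $E$ wins, and $\mu(E)\le q(1-\delta)+o(1)$. This contradicts (4).

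Under (L), some losing $R\supseteq J$ has $\mu(R)\ge p-o(1)$, contrary to (6).

Under (W), some winning $E$ disjoint from $J$ has $\mu(E)\le b-\gamma$, where $\gamma=(b-p)/2$. As the atoms are small, there is a set $D$ disjoint from $E$ with $\lambda\gamma/8\le\mu(D)\le\lambda\gamma/4$. The set $J\cup D$ wins by (6), contrary to (4).

*Case 3: $a=0$ and $b=1$.* Apply Lemma 4(iii) to the uniform distribution on the winning sets disjoint from $S$. It shows that, for every rule in $\mathcal F$,

$$\text{the winning sets disjoint from a winning set }S,\text{ if any, have a common point.}\tag{7}$$

By (2), if the column player wins $A$, then the row player wins $1-A^T$. Hence $\theta^-\le1-\theta^+$, and so $\theta^-<1/2$.

For a square 0–1 matrix $G$, consider

$$\begin{pmatrix}G&1-G^T\\1-G^T&G\end{pmatrix}.$$

The complements of its rows are exactly its columns. A rule for which all rows lose would, by (2), conflict with itself. So the row player wins, by a rule $t$, and some row also wins for $t$. Thus $t$ has two complementary winning sets $E$ and $E^c$.

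Let $G$ be large, with independent fair entries. Column $j$ of the first block has entries $G_{ij}$ and $1-G_{ji}$. For $i$ in a fixed set and $j$ outside it, these entries are independent. So Chernoff's inequality again gives a sequence of such rules satisfying (W), with $1/2$ in place of $p$.

Pass to a regular subsequence with sets $J'$ of size at most $n$, and fix $q$ with $\theta^-<q<1/2$. By (3), the set $J'\cup V_q$ wins with high probability. Mix it, with weight $1/3$, with the random winning set that avoids $J'$. For large $n$, all marginals are below $1/2$. Approximating the probabilities, we obtain a rule $t\in\mathcal F$ with winning sets $E,E^c,S_1,\dots,S_m$, where $m\ge3$ is odd and every point lies in fewer than $m/2$ of the $S_i$.

Now let $s\in\mathcal F$ be any rule. Put $g(Z)=1$ when the complement of $Z$ loses for $s$. By (7), every $s$-winning set has $h\le1$. By (2), it follows that $\mathbb P(h(V_{1/2})\le1)\ge1/2$.

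We claim that $g$ has no $m$-frame. Given one, attach the column $E$ to the variables in $U$, the column $S_i$ to those in $X_i$, and the column $E^c$ to the rest. A row indexed by a point of $E$ is $U\cup X_P$ for a minority $P$. It has $h\ge2$, so it loses. A row indexed by a point of $E^c$ is the complement of $U\cup X_P$ for a majority $P$, so it also loses. This is a conflict.

Lemma 3 and (2) now show that every rule in $\mathcal F$ on $N$ variables has a winning set of size at most $C\log(2N)$, with $C$ fixed.

Finally, for large $k$, consider the matrix whose rows are the $k$-subsets of $\{1,\dots,k^3\}$. The column player cannot win it, since his rule has a winning set of size $O(\log k)$, and this set lies in a row. So the row player wins, and his rule has a winning set $S$ of $O(k\log k)$ rows. These rows cover $O(k^2\log k)$ columns. The remaining columns are winning sets disjoint from $S$. There are more than $k$ of them, so they have no common point. This contradicts (7) and completes the proof. ■

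## 4. A CONVERSE OF THE MINIMAX THEOREM FOR MEANS

We next pass to general outcomes. Let $D_K(x,y)$ be the $K\times K$ matrix with $x$ on the diagonal and $y$ elsewhere. The Archimedean condition below says that neither extreme outcome is infinitely more important than the other.

**Theorem 2.** *Let $\Omega$ be a totally ordered set with least element $\alpha$ and greatest element $\beta$. Let $\mathcal F$ be a family of rules over $\Omega$ such that*

(1) *$\mathcal F$ has the alternative;*

(2) *the column player wins some $D_K(\beta,\alpha)$, and the row player wins some $D_{K'}(\alpha,\beta)$.*

*Then there is a nondecreasing $u:\Omega\to\mathbb R$, with $u(\alpha)<0<u(\beta)$, such that the row player wins if $\operatorname{val}u(A)>0$ and the column player wins if $\operatorname{val}u(A)<0$.*

*Proof.* Identify $\{\alpha,\beta\}$-vectors with sets. By the second assumption and the absence of constant conflicts, every rule is nonconstant on these vectors. Theorem 1 gives a threshold $\theta$, and $1/K\le\theta\le1-1/K'$.

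For large $N$, the row player wins the matrix whose columns are all subsets of $\{1,\dots,N\}$ with more than $\theta N$ points. Let $t_N$ be his rule. For fixed $\gamma>0$ and large $N$, every set $E$ of density at most $\theta-\gamma$ loses for $t_N$. Otherwise, use (5) with $b=\theta$, the uniform measure and $S=\emptyset$. It gives a random winning set with all marginals below $\theta$. Then $t_N$ would win a matrix of value below $\theta$.

Split the variables into sets $X,Y$ with $|X|/|Y|\to\rho$, and put $\tau=\theta(1+\rho)$. Here $\rho>0$ is so small that $2\rho<\tau<1-2\rho$. Write $(\omega,S)$ for the vector equal to $\omega$ on $X$ and to the set $S$ on $Y$. Along the ultrafilter, let $y^-(\omega)$ be the limit of the least density in $Y$ of a set $S$ for which $(\omega,S)$ wins. Let $y^+(\omega)$ be the limit of the greatest density of a set $T$ for which $(\omega,T)$ loses. Both limits equal $\tau$ at $\alpha$ and $\tau-\rho$ at $\beta$, and

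$$\tau-\rho\le y^-(\omega)\le y^+(\omega)\le\tau.$$

Suppose that $y^-<y^+$ at some $\omega$, and take extremal sets $S,T$. Form an $N\times N$ matrix whose columns in $X$ are $(\omega,S)$ and whose rows in $X$ are $(\omega,T)$. Fill $Y\times Y$ independently with $\alpha$ and $\beta$, using $\beta$ at $(i,j)$ with probability

$$\tau+\rho(y^-+y^+)/2-\rho1_S(i)-\rho1_T(j).$$

Put $d=\rho(y^+-y^-)/2$. With high probability, every row $i\in Y$ has density $\tau-\rho1_S(i)-d+o(1)$ on $Y$, and so loses. Likewise, every column $j\in Y$ has density $\tau-\rho1_T(j)+d+o(1)$ on $Y$, and so wins. This is a conflict.

Hence $y^-=y^+=:y$. Put $u=\theta-y$. This function is nondecreasing, with $u(\alpha)=-\rho\theta$ and $u(\beta)=\rho(1-\theta)$.

Fix a finite set of outcomes and $\delta\in(0,\rho)$. For almost all $N$, every vector $z$ of these outcomes with $\frac1N\sum u(z_i)\le-\delta$ loses for $t_N$. Indeed, suppose that $z$ wins, and use it for all columns in $X$. Fill the rest of row $i$ independently, using $\beta$ with probability $y(z_i)-\delta/2$. With high probability all rows lose, while all columns in $Y$ have density greater than $\theta$ and win. This is a conflict. The transposed argument shows that vectors with mean utility at least $\delta$ win.

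If $\operatorname{val}u(A)<0$, repeat the columns of $A$ in nearly optimal proportions to obtain $N$ columns. All rows then lose for a suitable $t_N$, so the row player cannot win $A$. The other case is symmetric. ■

A *mean* on $I=[\alpha,\beta]$, where $\alpha<\beta$, is a nondecreasing map $M:I^n\to I$ with $M(x,\dots,x)=x$. It need not be continuous. Let $\mathcal M$ be a family containing means in every number of variables. We say that $\mathcal M$ *satisfies the minimax equality* if, for every finite matrix $A$ over $I$,

$$\sup_{M\in\mathcal M}\min_jM(A_{\cdot j})=\inf_{M\in\mathcal M}\max_iM(A_{i\cdot})=:v(A),$$

where $M$ has the appropriate number of variables on each side.

**Theorem 3.** *Let $\mathcal M$ satisfy the minimax equality, and suppose that*

$$\inf_Kv(D_K(\beta,\alpha))=\alpha,\qquad\sup_Kv(D_K(\alpha,\beta))=\beta.\tag{8}$$

*Then for each $c\in(\alpha,\beta)$ there is a nondecreasing $u_c:I\to\mathbb R$, with $u_c(\alpha)<0<u_c(\beta)$, such that*

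$$\operatorname{val}u_c(A)>0\ \Rightarrow\ v(A)\ge c,\qquad\operatorname{val}u_c(A)<0\ \Rightarrow\ v(A)<c.$$

*Proof.* Each sequence $(M_k)$ in $\mathcal M$ with a fixed number of variables defines a rule: $z$ wins if $M_k(z)\ge c-1/k$ for almost all $k$. With these rules, the row player wins when $v(A)\ge c$. The column player wins when $v(A)<c$, by a constant sequence. A conflict would, at some $k$, make the left side of the minimax equality exceed the right. So the rules have the alternative, and Theorem 2 applies by (8). ■

Convexlike conditions can be iterated, as in [10, Lemma 1]. For means, this corresponds to closure under composition, and it removes the dependence on $c$.

**Theorem 4.** *In Theorem 3, suppose also that $\mathcal M$ contains the coordinate projections and is closed under composition. Then there is a continuous, nondecreasing, nonconstant $u:I\to\mathbb R$ such that every $M\in\mathcal M$ has a probability vector $p$ with*

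$$u(M(z))=\sum_ip_iu(z_i)\quad\text{for all }z.\tag{9}$$

*Proof.* Fix $c$ and put $u=u_c$. By closure under composition, adjoining to a matrix the $M$-mean of some of its rows, or of some of its columns, does not change $v$.

Suppose that no $p$ satisfies $u(M(z))\le\sum p_iu(z_i)$ for all $z$. By compactness and von Neumann's theorem, there are finitely many vectors $z^j$ and probabilities $q_j$ such that

$$\bar u:=\sum_jq_ju(M(z^j))>\sum_jq_ju(z^j_i)\quad\text{for all }i.$$

By mixing in the constant vectors $\alpha$ and $\beta$, we may make the left side positive and all the right sides negative.

For small $\rho>0$ and large $N$, choose $N\times N$ circulant matrices $C_j$ with entries $\alpha,\beta$, whose mean utilities $e_j$ satisfy

$$0<e_j+\rho u(M(z^j))<\rho\bar u.$$

Form $A$ by placing $z^j$ above each column of $C_j$, for every $j$. Choosing $j$ with probability $q_j$, and then a uniform column of $C_j$, shows that $\operatorname{val}u(A)<0$. Hence $v(A)<c$.

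Now adjoin the $M$-mean of the upper rows. Give weight $\rho$ to the new row and $1/N$ to each lower row. Every column then has positive utility, so $v\ge c$, a contradiction.

Thus some $p$ gives "$\le$" in (9). Symmetrically, some $p'$ gives "$\ge$". Testing these inequalities on $\{\alpha,\beta\}$-vectors shows that $p=p'$.

By (8), some $M$ is less than $c$ on all rows of some $D_K(\beta,\alpha)$. Theorem 3 for $1\times1$ matrices gives $u\le0$ below $c$. So all weights of this $M$ are less than $1$, and one of them, say $\lambda$, lies in $(0,1)$. The range of $u$ is then closed under $(s,t)\mapsto\lambda s+(1-\lambda)t$, and hence is dense in $[u(\alpha),u(\beta)]$. Therefore the monotone function $u$ is continuous. ■

**Corollary.** *Let $M:I^2\to I$ be a continuous mean, strictly increasing in each variable. The family generated from $M$ and the projections by composition satisfies the minimax equality if and only if*

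$$M(x,y)=u^{-1}\big(\lambda u(x)+(1-\lambda)u(y)\big)$$

*for some $\lambda\in(0,1)$ and some continuous, strictly increasing $u$.*

*Proof.* For such a mean, the weights of the iterates are dense in each simplex, and von Neumann's theorem applies.

Conversely, compose $M$ along a complete binary tree of depth $k$. This gives $v(D_{2^k}(\beta,\alpha))\le x_k$, where $x_0=\beta$ and $x_{k+1}=\max\{M(x_k,\alpha),M(\alpha,x_k)\}$. Continuity and strict monotonicity give $x_k\to\alpha$. The other half of (8) is symmetric, so Theorem 4 applies.

The weight $\lambda$ of $M$ lies in $(0,1)$. Otherwise every iterate would have a weight equal to $1$, contrary to the last paragraph of that proof.

Suppose that $u(x)=u(x')$ with $x<x'$. For each $y$, the function $u$ takes the constant value $\lambda u(x)+(1-\lambda)u(y)$ on the nondegenerate interval $[M(x,y),M(x',y)]$. This gives uncountably many disjoint intervals, which is impossible. ■

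Thus, for such a mean, the convexlike condition formed with $M$ is the usual one with weight $\lambda$, as in [5, 11], applied to $u\circ f$. Without closure under composition, the utility can depend on the level.

**Example 2.** Let $u_c(x)=(x-c)^+-2(c-x)^+$. For each probability vector $p$, let $M_p(z)$ be the unique $c$ with $\sum p_iu_c(z_i)=0$. These are implicit means of the kind studied in [3, 4]. By von Neumann's theorem they satisfy the minimax equality, with $v(A)$ the unique zero of $c\mapsto\operatorname{val}u_c(A)$. They also satisfy (8). The functions $u_c$ are not affine transforms of one another.

**Remark.** The two questions stated at the end of [10] have short answers. Let $X$ be the unit ball of $\ell^2$ with its weak topology, let $Y$ be the unit sphere, and put $f(x,y)=\langle x,y\rangle$. A convex combination of two points of $Y$ can be returned to $Y$ by adding a vector orthogonal to any given finite subset of $X$. So $f$ is weak convexlike in $y$, but the two sides of the minimax equality are $0$ and $1$. This answers question (i), and the weak form of question (ii), negatively. The convexlike form of question (ii) has a positive answer by Terkelsen's theorem [15, Theorem 3].

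Our theorems assume monotone rules and do not describe ties. This leaves the following open.

**Question.**

(i) Does Theorem 1 hold for non-monotone rules which lose on the empty set and win on the full set?

(ii) Can the ties in Theorem 1 always be explained by probabilities and a threshold in an ordered extension of $\mathbb R$?
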